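# An Elementary Proof of a Lower Bound on the Size of Sigmoidal Neural Networks that Approximate Polynomials

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Schmitt's theorem that sigmoidal neural networks need $\Omega((\log k)^{1/4})$ nodes to approximate certain polynomials of degree $k$. The proof yields the explicit bound $\sqrt{(\log_2 k)/3}$ for every error below $1/2$, with no restriction on depth, weights, or input dimension. It uses only calculus, linear algebra, and the existence and uniqueness theorem for ordinary differential equations. In particular, it needs neither the Vapnik-Chervonenkis dimension nor the theorems of Khovanskiĭ, Warren, and Bézout.

## 1 Introduction

Given enough nodes, a sigmoidal neural network can approximate any continuous function on a compact set [4]. It is harder to prove that many nodes are necessary, especially when the weights may be arbitrary real numbers and the depth is unrestricted. Schmitt [11] obtained such a result for the $n$-th iterate of the map $4x(1-x)$: approximation with error $O(2^{-n})$ requires $\Omega(n^{1/4})$ nodes. He uses constructions of Koiran and Sontag [9] to assemble copies of the approximating networks into an architecture of large Vapnik-Chervonenkis (VC) dimension. He then extends the VC dimension bound of Karpinski and Macintyre [6] to division gates. That bound depends in turn on the work of Khovanskiĭ [8] and Warren [13].

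A more direct route is to count oscillations, as Telgarsky [12] does for piecewise polynomial networks. For sigmoidal networks the count is supplied by Khovanskiĭ's theorem on Pfaffian equations [7, 8]. Bianchini and Scarselli [1] used this theory to bound the Betti numbers of decision regions, Yarotsky [14] to show that networks of fixed size cannot change sign arbitrarily often, and Gharesifard [5] to bound the number of zeros of a network. Khovanskiĭ's theorem gives $2^{O(m^2)}$ oscillations for $m$ nodes, and hence the lower bound $\Omega(\sqrt n)$, so we do not claim this exponent as new. This is the simplest earlier route that we know, but it leaves the whole difficulty inside the theorem it quotes. Lotz and Natarajan [10] have recently given a direct proof of that theorem, which is more general and sharper than we need. They introduce a new variable for each transcendental function, add an equation to obtain compactness, and perturb the system by means of the inverse function theorem and Sard's theorem. They then use the classification of compact one-dimensional manifolds, and finally quote Bézout's inequality.

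In this paper we prove the lower bound from first principles and without these steps. From Khovanskiĭ [7] we take the strategy of exchanging transcendental equations, one at a time, for equations built from a Jacobian determinant. (Bihan and Sottile [2] carry out such exchanges in a fixed number of variables, as we do.) Our contribution is a simpler exchange. Instead of looking between consecutive solutions on a closed curve, we let each solution move on its own along a bounded vector field. A monotone quantity keeps the solutions apart, and the saturation of the sigmoid forces each of them to reach a solution of the new equation. The field is a multiple of the cofactor field that occurs in Khovanskiĭ's argument (see [10]) and in Branin's method for solving equations [3]. The final count uses the classical Bezoutian determinant and takes a few lines.

Section 2 fixes the notation, Section 3 contains the complete proof, and Section 4 discusses what remains open.

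## 2 Sigmoidal Neural Networks and Systems of Equations

We use the model of [11]. A *sigmoidal neural network* is a feedforward network whose *computation nodes*, that is, the nodes other than the inputs, each form an affine function of the values of their predecessors. The output node returns this value, and every other computation node applies $\sigma(t)=1/(1+e^{-t})$ to it. Thus a network with one input and $m$ computation nodes computes a real analytic function $f$ given by
$$
y_1=x,\qquad y_i=\sigma\big(L_i(y_1,\dots,y_{i-1})\big)\quad(2\le i\le m),\qquad f(x)=L_{m+1}(y_1,\dots,y_m),
$$
where the $L_i$ are affine functions with arbitrary real coefficients.

From now on, for $z\in\mathbb R^m$ we write $y=(\sigma(z_1),\dots,\sigma(z_m))$. A *system* is a map $F:\mathbb R^m\to\mathbb R^m$ whose $i$-th component is either
$$
F_i(z)=P_i(y)\quad(\textit{pure})\qquad\text{or}\qquad F_i(z)=z_i+P_i(y)\quad(\textit{mixed}),
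$$
where $P_i$ is a real polynomial. Its *complexity* is $D=\sum_i(1+\deg P_i)$, all constants having degree $0$. We denote the Jacobian matrix by $F'$ and call a zero of $F$ *regular* if $\det F'\neq0$ there. Since $\sigma'=\sigma(1-\sigma)$, the entries in row $i$ of $F'$ are polynomials in $y$ of degree at most $1+\deg P_i$. Hence they are bounded on $\mathbb R^m$, and $\det F'$ is a polynomial in $y$ of degree at most $D$.

We shall use three textbook facts.

**(A)** An analytic function $g:\mathbb R\to\mathbb R$ has at most countably many *critical values*, that is, values $g(t)$ with $g'(t)=0$. (Either $g$ is constant or the zeros of $g'$ are isolated.)

**(B)** If $v:\mathbb R^m\to\mathbb R^m$ is bounded and analytic, then for each $a\in\mathbb R^m$ the equation $\gamma'=v(\gamma)$ has a unique solution $\gamma:\mathbb R\to\mathbb R^m$ with $\gamma(0)=a$, and this solution is analytic.

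**(C)** Suppose that $m-1$ components of $F$ vanish along a differentiable curve. Then $\det F'\ne0$ at every point of the curve where their gradients are linearly independent and the remaining component has nonzero derivative along the curve. (The velocity is orthogonal to these $m-1$ gradients but not to the remaining one.)

## 3 Lower Bounds on Network Size

The proof has three steps. First, we turn a network that oscillates many times into a system with many regular zeros. Second, we show that a mixed component can be exchanged for a pure one while keeping as many regular zeros and at most quadrupling the complexity. Third, when all components are pure, we bound the number of regular zeros by the dimension of a space of polynomials.

As in [11], let
$$
p_1(x)=4x(1-x),\qquad p_n(x)=p_1(p_{n-1}(x))\quad(n\ge2).
$$
An error of $O(2^{-n})$ is below $1/2$ for all large $n$, so the following statement contains Theorem 1 of [11].

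**Theorem 1** *If a sigmoidal neural network approximates $p_n$ on $[0,1]$ with error less than $1/2$ in the $l_\infty$ norm, then it has at least $\sqrt{n/3}$ computation nodes.*

**Proof.** Let the network have $m$ computation nodes and compute $f$, where $|f-p_n|\le\eta<1/2$ on $[0,1]$.

*Step 1: From the network to a system.* Since $p_1(\sin^2\theta)=\sin^2 2\theta$, we have $p_n(\sin^2\theta)=\sin^2(2^n\theta)$. So $p_n$ takes the values $0$ and $1$ alternately at the increasing points $\sin^2(j\pi/2^{n+1})$, $j=0,\dots,2^n$. By (A) we can choose $c\in(\eta,1-\eta)$ that is not a critical value of $f$. The intermediate value theorem gives $2^n$ points $x\in(0,1)$ with $f(x)=c$, and $f'(x)\ne0$ at each of them.

Consider the system
$$
F_1(z)=L_{m+1}(y)-c,\qquad F_i(z)=z_i-L_i(y_1,\dots,y_{i-1})\quad(2\le i\le m).
$$
It has $m-1$ mixed components and complexity at most $2m$. Putting $z_1=s$ and solving $F_2=\dots=F_m=0$ successively for $z_2,\dots,z_m$ gives a curve $z(s)$ with $F_1(z(s))=f(\sigma(s))-c$. The gradients of $F_2,\dots,F_m$ are independent, because $(\partial F_i/\partial z_j)_{i,j\ge2}$ is triangular with unit diagonal. As $\sigma$ maps $\mathbb R$ onto $(0,1)$ and $\sigma'>0$, fact (C) shows that $F$ has at least $2^n$ regular zeros.

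*Step 2: Exchanging a mixed component.* Let $F$ be any system of complexity $D$ with a mixed component $F_i$, and let $Z$ be a finite set of regular zeros of $F$. Put
$$
J=\det F',\qquad G=y_iJ^2 .
$$
We claim that, for a suitable $\varepsilon>0$, replacing $F_i$ by $G-\varepsilon$ gives a system with at least $|Z|$ regular zeros. The new component is pure and has degree at most $2D+1$, so the new complexity is at most $(D-1)+(2D+2)\le4D$.

Let $v$ be $-J$ times the $i$-th column of the adjugate matrix of $F'$. Then $F'v=-J^2e_i$, where $e_i$ is the $i$-th unit vector. The entries of $v$ are polynomials in $y$, so $v$ is bounded and analytic. For $a\in Z$, let $\gamma_a$ be the solution given by (B) with $\gamma_a(0)=a$. Along $\gamma_a$ the chain rule gives
$$
F_j=0\quad(j\ne i),\qquad \frac{d}{dt}F_i=-J^2. \tag{1}
$$

*The curves $\gamma_a$ are pairwise disjoint.* By (1), the function $F_i(\gamma_a(t))$ is nonincreasing, and at $t=0$ it has value $0$ and negative derivative. So it vanishes only at $t=0$. If $\gamma_a(s)=\gamma_b(t)$ with $a,b\in Z$, then $b=\gamma_a(s-t)$ by uniqueness. Since $F_i(b)=0$, we get $s=t$ and $b=a$.

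*On each curve, $G$ takes every value in $(0,G(a))$.* Otherwise, by continuity, there is a $\delta>0$ with $G\ge\delta$ along $\gamma_a$. Then $J^2\ge\delta$ as well, so $F_i\to-\infty$ as $t\to\infty$ by (1). Since $F_i-z_i=P_i(y)$ is bounded, we have $z_i\to-\infty$ and hence $y_i\to0$. As $J$ is bounded, $G\to0$, a contradiction.

The finitely many numbers $G(a)$, $a\in Z$, are positive. By (A) we can choose $\varepsilon>0$ that is smaller than all of them and is not a critical value of any of the functions $G\circ\gamma_a$. Each curve contains a point where $G=\varepsilon$, and these points are $|Z|$ distinct zeros of the new system. At each of them $J\neq0$, so the gradients of the $F_j$ with $j\ne i$ are independent. Moreover, $G$ has nonzero derivative along the curve there. By (C) these zeros are regular, which proves the claim.

*Step 3: Counting.* Applying Step 2 to the $m-1$ mixed components of the system from Step 1, we obtain a system $P(y)=(P_1(y),\dots,P_m(y))$ with only pure components, at least $2^n$ regular zeros, and complexity
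$$
D\le 2m\cdot4^{m-1}\le8^m .
$$
Now regard $y$ as the variable. The map $z\mapsto y$ is injective, so by the chain rule the polynomial map $P$ has $2^n$ distinct zeros $a$ with $\det P'(a)\ne0$. For each of them, expand $P$ in powers of $y-a$ and take one factor $y_j-a_j$ out of every term. This gives
$$
P(y)=M_a(y)\,(y-a),
$$
where $M_a$ is an $m\times m$ matrix of polynomials, the entries in row $i$ have degree at most $\deg P_i$, and $M_a(a)=P'(a)$.

The polynomial $q_a=\det M_a$ has degree less than $D$ and does not vanish at $a$. It vanishes at every other zero $b$ of $P$, because $M_a(b)(b-a)=0$. Hence the $2^n$ polynomials $q_a$ are linearly independent. They lie in the span of the $D^m$ monomials whose exponents are all less than $D$. Therefore
$$
2^n\le D^m\le 2^{3m^2},
$$
that is, $m\ge\sqrt{n/3}$. □

The only property of $p_n$ that we used is that it alternates $2^n$ times between $0$ and $1$. For any $k\geq1$, let $T_k$ be the Chebyshev polynomial of degree $k$. The polynomial $(1-T_k(1-2x))/2$ maps $\sin^2\theta$ to $\sin^2k\theta$ and so alternates $k$ times. The same proof then gives $k\le2^{3m^2}$. An affine change of the input can be absorbed into the functions $L_i$, and so can further inputs that are held constant. We thus obtain Corollary 2 of [11] in the following stronger form.

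**Corollary 2** *For all $k,d\ge1$ and every interval $I$ of positive length there is a polynomial of degree $k$ on $\mathbb R^d$ such that every sigmoidal neural network approximating it on $I^d$ with $l_\infty$ error less than $1/2$ has at least $\sqrt{(\log_2k)/3}$ computation nodes.*

## 4 Conclusions and Open Questions

We have derived Schmitt's lower bound, with a larger exponent and an explicit constant, from one exchange step and a dimension count. Besides the identity $\sigma'=\sigma(1-\sigma)$, the proof exploits the boundedness of $\sigma$ and its decay at $-\infty$. These two properties take the place of the compactness arguments in the general theory, and we make no claim about arbitrary Pfaffian functions.

The proof does not determine the optimal network size. No bound beyond a linear one is possible: for $b\ne0$, the quotient
$$
\frac{\sigma(b+hu)+\sigma(b-hu)-2\sigma(b)}{h^2\sigma''(b)}
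$$
tends to $u^2$ uniformly on bounded sets as $h\to0$. Since $p_1(x)=1-(2x-1)^2$, networks with $2n+1$ computation nodes approximate $p_n$ on $[0,1]$ arbitrarily well. It would be interesting to know whether $\Omega(n)$ nodes are necessary. The square root in Theorem 1 arises because each exchange multiplies the complexity by a constant. An elimination that kept the complexity polynomial in $m$ would give $\Omega(n/\log n)$.
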